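# Optimal Regret Exponents for Reinforcement Learning against Adaptive Adversaries via Hedged Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

How much harder does reinforcement learning become when an adversary chooses the rewards and the dynamics are fixed but unknown? In tabular and linear MDPs the regret stays of order $\sqrt K$, where $K$ is the number of episodes. General guarantees either require structure on the dynamics or pay for the size of a model class. We determine the worst-case answer for rewards that are linear in $d$ known features and chosen by an adaptive adversary.

If every fixed reward can be learned with regret $O(\sqrt K)$, then a black-box reduction achieves $\tilde O(\mathrm{poly}(d)K^{5/8})$ with bandit feedback. The exponent $5/8$ is optimal, even with full information, deterministic dynamics and $d=2$. More generally, a fixed-reward exponent $\alpha\in[1/2,1)$ becomes exactly $(2+\alpha)/(5-2\alpha)$. In our hard environments the regret against oblivious adversaries is still $\tilde O(K^\alpha)$, so adaptive adversaries are polynomially stronger than oblivious ones.

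## 1 Introduction

An agent in reinforcement learning (RL) must discover how its environment works while being judged on the rewards it collects. Often the dynamics are stable but the objective is not. Prices, user preferences and competitors change, and they may change in response to the agent. This motivates the *hybrid* setting, with fixed unknown dynamics and adversarial rewards.

In the best understood models, adversarial rewards leave the dependence on the number of episodes $K$ unchanged. Regret $\tilde O(\sqrt K)$ is achievable in tabular MDPs (Jin et al., 2020; Lee et al., 2020) and in linear MDPs (Liu et al., 2024, 2026).

The general picture is less clear. The question of characterizing the hybrid setting goes back to Foster et al. (2022). Liu et al. (2025a) bound its regret by the complexity measure of the stochastic setting, with an overhead for the sizes of the transition and policy classes. Liu et al. (2025b) remove the transition class under structural assumptions. Both works allow an *adaptive* adversary, which sees the past. These results leave open whether an environment that is easy for fixed rewards must be equally easy for adversarial ones and, if not, how large the gap can be.

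In this paper we answer both questions for linear rewards, with no structural assumption on the dynamics. Suppose each fixed reward can be learned with regret $CN^\alpha$ in $N$ episodes, and put
$$\Gamma=\big(C^3K^{2+\alpha}\big)^{1/(5-2\alpha)}.$$
For $\alpha=1/2$ this is $C^{3/4}K^{5/8}$. Our contributions are the following.

- **A reduction.** Using the fixed-reward learner as a black box, we obtain regret $\tilde O(d^{15/2}\Gamma)$ with high probability against adaptive adversaries. The only reward feedback needed is the total of each episode.
- **A matching lower bound.** There are deterministic MDPs with $d=2$ that satisfy the same hypothesis and force regret $\Omega(\min\{\Gamma,K\})$, even if each reward function is revealed after its episode.
- **A separation.** In those MDPs the regret against oblivious adversaries is $\tilde O(CK^\alpha)$. To our knowledge, this is the first polynomial gap between the two kinds of adversary for regret against the best fixed policy in episodic RL.

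**Table 1.** Related results for fixed unknown dynamics and adversarial rewards.

| | Dynamics | Adversary | Regret |
|---|---|---|---|
| Kong et al. (2023) | explorable linear MDP | adaptive | $\tilde O(K^{4/5})$ |
| Liu et al. (2026) | linear MDP | oblivious | $\tilde O(\sqrt K)$ |
| Liu et al. (2025a)¹ | finite class $\mathcal P$ | adaptive | $\eta^{-1}\log(\lvert\Pi\rvert\lvert\mathcal P\rvert)+K\,\mathrm{dec}_\eta$ |
| Theorem 1² | any with fixed-reward regret $\sqrt K$ | adaptive | $\tilde O(K^{5/8})$ |
| Theorem 2² | one such class | adaptive | $\Omega(K^{5/8})$ |
| Theorem 2² | the same class | oblivious | $\tilde O(\sqrt K)$ |

¹ Here $\mathrm{dec}_\eta$ is the decision-estimation coefficient. ² Shown for $\alpha=1/2$.

## 2 Related Work

**Adversarial rewards in MDPs.** Li and Tsuchiya (2026) give minimax bounds for the tabular case. For linear MDPs, Kong et al. (2023) treat each policy as an arm of a linear bandit, represented by its expected feature vector. We use this representation. Liu et al. (2024) obtain $\sqrt K$ regret with it, and Liu et al. (2026) do so in polynomial time.

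The last work is the closest to ours in technique, and our algorithm shares three ingredients with it:

- continuous exponential weights on an outer set that is refined by cuts (Ito et al., 2019);
- exploration along $2d$ axis points (Abernethy et al., 2008);
- shrinkage of the cumulative estimate to offset bias (Lee et al., 2020; Zimmert and Lattimore, 2022).

Their cuts are computed from past data, using confidence bounds for linear transitions. With general dynamics, a cut requires new episodes, and the adversary can attack those episodes. Controlling this attack is the main difficulty here.

**General decision making.** Foster et al. (2022), Chen and Rakhlin (2025) and Liu et al. (2025a,b) study adversarial and hybrid problems through decision-estimation coefficients. Their upper bounds contain an estimation term for a class of policies, models or value functions. We compare directly with the regret achievable for fixed rewards.

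**Oblivious and adaptive adversaries.** In full-information online learning, guarantees against oblivious adversaries transfer to adaptive ones for learners that ignore their own past actions (Cesa-Bianchi and Lugosi, 2006, Lemma 4.1). A learner exploring unknown dynamics cannot ignore its past actions. Our lower bound exploits this with a device from repeated games with incomplete information (Aumann and Maschler, 1995; Domansky, 2007), in which an informed player makes the opponent's posterior follow a random walk.

## 3 Preliminaries

Let $\Pi$ be a set of policies. An *environment* assigns to each $\pi\in\Pi$ an unknown distribution over observable trajectories $\tau$. This covers episodic MDPs and partially observable models. The learner knows a feature map $\phi(\tau)\in\mathbb R^d$ with $|\phi(\tau)|\le1$, where $|\cdot|$ is the Euclidean norm. In an MDP, $\phi(\tau)$ is typically a normalized sum of state-action features. The feature visitation of $\pi$ is $\phi_\pi=\mathbb E_\pi[\phi(\tau)]$.

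In episode $k$, the adversary chooses $\theta_k$ with $|\theta_k|\le1$ while the learner chooses $\pi_k$. The learner then observes a fresh trajectory $\tau_k$ of $\pi_k$ and the reward $y_k=\langle\theta_k,\phi(\tau_k)\rangle$. The regret is
$$\mathrm{Reg}(K)=\sup_{\pi\in\Pi}\sum_{k=1}^K\langle\theta_k,\phi_\pi-\phi_{\pi_k}\rangle.$$

**Definition 1 (Adversaries).** An *oblivious* adversary fixes all $\theta_k$ in advance. An *adaptive* adversary may use everything that happened before episode $k$, but not the learner's randomness in episode $k$. Both may know the environment.

Our only assumption is that fixed, known rewards can be learned.

**Assumption 1 (Base learner).** Let $\rho(N)=CN^\alpha$ with known $C\ge1$ and $\alpha\in[1/2,1)$. There is an algorithm $\mathsf{Base}(u,N)$ which, given $|u|\le 1$ and $N\le K$, plays $\pi_1,\dots,\pi_N$ with
$$\mathbb E\sum_{s=1}^N\Big(\sup_\pi\langle u,\phi_\pi\rangle-\langle u,\phi_{\pi_s}\rangle\Big)\le\rho(N).$$

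A learner for unknown stochastic rewards also qualifies, since we can supply it with the rewards $\langle u,\phi(\tau)\rangle$.

Let $n_*=(C^2K^3)^{1/(5-2\alpha)}$. Then
$$\Gamma=\frac{K\rho(n_*)}{n_*}=\frac{n_*^{3/2}}{\sqrt K}.\tag{1}$$

We write $\|v\|_M=\sqrt{v^\top Mv}$ and $(x)_+=\max\{x,0\}$. For an interval $I$ of episodes, $\Delta_I=\sum_{k\in I}\theta_k$. Given a failure probability $\delta$, let $L=\lceil A\log(2dK/\delta)\rceil$, where $A$ is a sufficiently large universal constant. The symbols $\lesssim$ and $O(\cdot)$ hide universal constants that do not depend on $A$.

## 4 Algorithm

We use the parameters
$$\gamma=\frac1{d^2L^3},\quad r=\frac{\Gamma}{\gamma^3},\quad R=\sqrt d\,L^3r,\quad\beta=\frac\gamma L,\quad m=\Big\lfloor\frac{K}{4d^2L^2n_*}\Big\rfloor,\quad p=\frac Lm.$$
Our bound is trivial if $r>K$, so assume $r\le K$. Then (1) gives $K/n_*\ge\gamma^{-2}$, and hence
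$$\Gamma\ge\sqrt K,\qquad p\le 8d^2L^3n_*/K\le1/4.\tag{2}$$

The algorithm keeps a convex body $P$, which should contain every $\phi_\pi$, and a vector $w$, which summarizes past rewards. Let $\nu$ be the distribution on $P$ with density proportional to $e^{\langle w,x\rangle}$. Write $\mu$ and $\Sigma$ for its mean and covariance, and put
$$\Phi(P,w)=\log\int_Pe^{\langle w,x\rangle}dx.$$

A *frame* for $(P,w)$ is a vector $c$ and a square matrix $B$ such that $\Sigma\preceq BB^\top\preceq2\Sigma$ and $|B^{-1}(c-\mu)|\le\gamma$. The frame defines $2d$ *targets*, indexed by $j=(i,\pm)$, and a *gap function*:
$$z_{(i,\pm)}=c\pm\tfrac18Be_i,\qquad g(x)=c_0d+\langle w,c-x\rangle.$$
Here $c_0$ is the universal constant of Lemma 4. To each target $z_j$ the algorithm attaches an *arm*, which is a mixture of policies whose feature visitation $x_j$ approximates $z_j$.

Time is divided into *phases*, during which $(P,w)$ is fixed. A phase consists of *stages* of doubling length. Longer stages need more accurate arms, so each stage prepares the arms of the next one with the routine $\mathsf{Match}$ of Section 4.2. This routine requests episodes one at a time, and a request is *pending* until it is served. The stage also runs two copies of the betting rule $\mathsf{Bet}$ of Section 4.1.

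---

**Algorithm 1: Hedged exploration**

Initialize $P=\{x:|x|\le2\}$ and $w=0$. In each phase:

1. Compute a frame $(c,B)$ for $(P,w)$. Set $n=\lceil\Gamma\rceil$ and $D=0$. Let every arm be an arbitrary policy.
2. Begin a stage. Set $\hat G=0\in\mathbb R^d$, and start $\mathsf{Match}(c,B,w,n)$ and a *slow bettor* $\mathsf{Bet}(K)$. At each new request of $\mathsf{Match}$, start a fresh *fast bettor* $\mathsf{Bet}(m)$. The fast bettor stakes nothing when no request is pending.
3. Repeat for at most $n$ episodes:
   - Draw a mode: *probe*, *slow* or *fast* with probability $1/4$ each, *learn* with probability $p$, and *idle* otherwise.
   - In slow or fast mode, play arm $j$ with probability equal to that bettor's stake on $j$. In learn mode, serve the pending request, if there is one. In all remaining cases, play a uniformly random arm.
   - If arm $j_k$ was played in probe mode, set $\hat a_k(j)=4y_k(2d\,\mathbf 1\{j=j_k\}-1)$ for all $j$. Otherwise set $\hat a_k=0$.
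   - Give $\hat a_k$ to both bettors, and add $4(\hat a_k(i,+)-\hat a_k(i,-))$ to each $\hat G_i$. If $|\hat G|\ge r$, raise an *alarm* and end the stage.
4. If the stage lasted $t$ episodes, add to $D$ a minimizer of $|B^\top D'-\hat G|$ over $|D'|\le t$.
5. After an alarm, go to Step 6. Otherwise, if $\mathsf{Match}$ returned a cut, intersect $P$ with it and go to Step 6. If it returned arms, adopt them, set $n\leftarrow\min\{2n,K\}$ and go to Step 2.
6. Set $w\leftarrow(1-\beta)w+D/R$.

---

After episode $K$, we apply Steps 4 and 6 once more for the analysis. If $\mathsf{Match}$ is unfinished after a full stage, the algorithm continues arbitrarily. We will show that this is unlikely. A phase has at most $L$ stages, and Steps 4 and 6 ensure $|w|\le K/R$.

### 4.1 Hedging the Pending Policy

An adaptive adversary may know which policy is pending and tilt the rewards against it. However, the policy is played with probability only $p$ in each episode. A harmful tilt must therefore persist, and a learner can bet on a persistent tilt. Since the bettor restarts at every request, it must lose almost nothing when there is no tilt.

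We use Prod (Cesa-Bianchi et al., 2007) with a heavily weighted default action, as in Even-Dar et al. (2008). The rule $\mathsf{Bet}(T)$ starts with weights $W_j=e^{-L}$, stakes $b_k(j)=W_j/(1+\sum_{j'}W_{j'})$, and updates
$$W_j\leftarrow W_j\Big(1+\frac{\hat a_k(j)}{16d\sqrt T}\Big).$$

**Lemma 1.** *If $\mathsf{Bet}(T)$ runs on an interval $I$ with $|I|\le T\le K$, then*
$$\sum_{k\in I}\langle b_k,\hat a_k\rangle+\frac1K\ \ge\ \Big(\max_j\sum_{k\in I}\hat a_k(j)-32dL\sqrt T\Big)_+.$$

### 4.2 Matching the Targets

The routine $\mathsf{Match}$ either realizes every target or separates one of them from all feature visitations. Matching features through repeated reward maximization goes back to Abbeel and Ng (2004). We search over reward directions by the center-of-gravity method (Bertsimas and Vempala, 2004).

Policies with a large gap are expensive to hedge, so we add two safeguards. Each direction is tilted slightly towards $w$, and a run is stopped once it has accumulated a large gap.

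---

**Algorithm 2: $\mathsf{Match}(c,B,w,n)$**

Set $\varepsilon=r/n$, $M=M_n=BB^\top+\varepsilon^2I$, $N=\lceil nn_*/K\rceil$ and $\eta=\gamma n/(dK)$. For each target $z$:

1. Set $U_1=\{u:\|u\|_M\le1\}$.
2. For $l=1,\dots,dL$:
   - Let $u_l$ be the center of a frame for $(U_l,0)$, and put $q=u_l+\eta w$.
   - A *run* executes a fresh copy of $\mathsf{Base}(q/|q|,N)$, with $0/0=0$. It stops at the first $t$ such that $\sum_{s\le t}\langle\eta w,z-\phi(\tau_s)\rangle\ge L\gamma N$ or $t=N$. Its output is $v=\frac1N\sum_{s\le t}(\phi(\tau_s)-z)$. It *passes* if $\langle q,v\rangle\ge-\gamma$.
   - Make runs until one passes. If $L$ runs fail, return the cut $\{x:\langle q,x\rangle\le\langle q,z\rangle\}$.
   - Let $v_l$ and $t_l$ be the output and length of the passing run. Set $U_{l+1}=\{u\in U_l:\langle u-u_l,v_l\rangle\le0\}$.
3. Choose a probability vector $\lambda$ minimizing $\|\sum_l\lambda_lv_l\|_{M^{-1}}$. The arm for $z$ gives each of the $t_l$ policies of the $l$-th passing run a probability proportional to $\lambda_l$.

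Return the $2d$ arms.

---

Call a set *valid* if it contains the ball of radius $1/K$ around every $\phi_\pi$.

**Lemma 2.** *A call made by Algorithm 1 requests at most $n/m$ episodes. If $P$ is valid, then with probability at least $1-\delta/(2K)$:*

1. *any cut it returns is valid;*
2. *any arms it returns satisfy $\|x_j-z_j\|_{M_n^{-1}}\lesssim\gamma$;*
3. *the sum of $g(\phi_\pi)$ over all its requests $\pi$ is $O(d^3L^3n_*)$.*

The proof is in Appendix B.

## 5 Analysis

The number of phases may be polynomial in $K$, so each phase must pay for its own exploration. A phase that ends in a cut pays by removing a constant fraction of $\nu$. A phase that ends in an alarm pays with the profit of the slow bettor.

Let $\bar x$ be the average of the current $x_j$. Let $s_k$ and $f_k$ be the slow and fast stakes. Let $\psi_k$ be the feature visitation of the pending policy, or $\bar x$ if there is none. Define
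$$\hat y_k=\langle\theta_k,\bar x\rangle+\tfrac14\langle s_k+f_k,\hat a_k\rangle+p\langle\theta_k,\psi_k-\bar x\rangle.\tag{3}$$
Given the past and $\theta_k$, this has the same expectation as $\langle\theta_k,\phi_{\pi_k}\rangle$. Finally, let $\Psi_\pi(P,w)=\Phi(P,w)-\langle w,\phi_\pi\rangle$.

**Lemma 3.** *On the event $\mathcal E$ defined in Appendix A, which has probability at least $1-\delta$, the set $P$ is always valid. Moreover, if a phase $I$ changes $(P,w)$ to $(P',w')$, then for every $\pi$,*
$$\sum_{k\in I}\big(\langle\theta_k,\phi_\pi\rangle-\hat y_k\big)\le R\big(\Psi_\pi(P,w)-\Psi_\pi(P',w')\big)+r\,\mathbf 1\{I\text{ is the last phase}\}.$$

Summing over phases gives the upper bound.

**Theorem 1.** *Under Assumption 1, against any adaptive adversary, Algorithm 1 satisfies*
$$\mathrm{Reg}(K)\lesssim d^{15/2}L^{13}\big(C^3K^{2+\alpha}\big)^{1/(5-2\alpha)}$$
*with probability at least $1-\delta$.*

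The dependence on both $C$ and $K$ is optimal up to logarithmic factors.

**Theorem 2.** *For all $C\ge1$, $\alpha\in[1/2,1)$ and $K\ge1$, there is a finite class of deterministic MDPs with $d=2$ such that:*

1. *One base learner satisfies Assumption 1 throughout the class, for every $N\ge1$.*
2. *For every $T\ge2$, one learner has $\mathbb E\,\mathrm{Reg}(T)\lesssim CT^\alpha+\sqrt{T\log T}$ throughout the class, against every oblivious adversary.*
3. *For every learner, even one that is shown $\theta_k$ after episode $k$, some MDP in the class and some adaptive adversary give $\mathbb E\,\mathrm{Reg}(K)\ge\min\{\Gamma,K\}/50$.*

The proofs are in Appendices A and C. To obtain one class that is hard for all $K$, set $C=1$, take the union of these classes over $K$, and display the index $K$ in the initial state. This gives the following conclusion.

**Corollary 1.** *Fix $d\ge2$ and $\alpha\in[1/2,1)$. Among classes of environments with fixed-reward regret $O(K^\alpha)$, the largest minimax regret exponent against adaptive adversaries is exactly*
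$$\frac{2+\alpha}{5-2\alpha}=\alpha+\frac{2(1-\alpha)^2}{5-2\alpha}.$$
*It is attained by a class whose regret against oblivious adversaries is $\tilde O(K^\alpha)$.*

**Discussions.** The exponent has a simple interpretation. With $n$ exploration episodes, the learner reaches accuracy $\rho(n)/n$, which costs $K\rho(n)/n$. Consecutive exploration episodes are about $K/n$ apart. Over that span the adversary can hide a tilt of size $\sqrt{n/K}$ in random fluctuations, which costs $n\sqrt{n/K}$ in total. Equation (1) balances the two costs. If each exploration episode cost a constant, as in explore-then-commit, the balance for $\alpha=1/2$ would be $K^{2/3}$.

Theorem 1 turns existing guarantees into adversarial ones without reopening their proofs. For example, Xie et al. (2023, Theorem 1) prove regret $\tilde O(H\sqrt{C_{\rm cov}N\log|\mathcal F|})$ for horizon $H$, coverability $C_{\rm cov}$ and a Bellman-complete class $\mathcal F$. Suppose $\phi(\tau)=\sum_h\phi_h(s_h,a_h)$ with $|\phi_h|\le1/H$. Suppose also that for each $u$ we have such a class, of size at most $F$, for the reward $(1/H+\langle u,\phi_h\rangle)/2$. Then the adversarial regret is $\tilde O(d^{15/2}(H^2C_{\rm cov}\log F)^{3/8}K^{5/8})$.

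Outside the base learner, the algorithm only estimates moments of log-concave distributions and solves small convex programs. It never enumerates policies.

Corollary 1 is a worst-case statement, and particular classes can be easier. The hard MDPs have size polynomial in $K$, so they are consistent with the tabular bounds.

## 6 Conclusion

We determined the worst-case price of adaptively chosen linear rewards in RL with unknown dynamics. A $\sqrt K$ guarantee for fixed rewards always yields $\tilde O(K^{5/8})$, and no smaller exponent is possible in general. The loss occurs because exploration can be predictable, and hedging reduces it to the optimal level. We have not optimized the dependence on $d$. The range $\alpha<1/2$ and adaptation to unknown $C$ and $\alpha$ remain open.

## Appendix A. Analysis of Algorithm 1

We use the following facts (Lovász and Vempala, 2007, Section 5). Linear images of log-concave distributions are log-concave. A real log-concave variable $Y$ with mean $0$ and variance $1$ has density at most $1$, and it satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>t)\le e^{1-t}$.

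The first lemma collects standard properties of the entropic barrier (Bubeck and Eldan, 2015). We prove them in the form we need.

**Lemma 4.** *There is a universal $c_0$ such that every frame $(c,B)$ for a convex body $P$ and a vector $w$ satisfies the following.*

*(a) If $|B^{-1}(z-c)|\le1/8$ and $q\ne0$, then $\nu\{x:\langle q,x\rangle\le\langle q,z\rangle\}\le0.9$. In particular, $z\in P$.*

*(b) If $|B^\top v|\le1/4$ and $P'\subseteq P$, then*
$$\Phi(P',w+v)-\Phi(P,w)\le\langle v,c\rangle+\gamma|B^\top v|+O(|B^\top v|^2)+\tfrac12\log\nu(P').$$

*(c) $|B^\top w|\lesssim d$, and $1+|B^{-1}(x-c)|\le2g(x)$ for all $x\in P$.*

*Proof.* Let $X\sim\nu$.

(a) We have $|\langle q,z-\mu\rangle|\le(1/8+\gamma)|B^\top q|\le\|q\|_\Sigma/4$. The facts above give
$$\Pr\big(\langle q,X-\mu\rangle>\|q\|_\Sigma/4\big)\ge1/e-1/4>0.1.\tag{4}$$
This proves the bound. If $z$ were outside $P$, a separating halfspace would contradict it.

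(b) For $\|v\|_\Sigma\le1/2$ and $Y=\langle v,X-\mu\rangle$, the tail bound gives
$$1\le\mathbb Ee^Y\le1+O(\|v\|_\Sigma^2),\qquad\mathbb E|Y|e^Y=O(1).\tag{5}$$
The left side of (b) equals $\langle v,\mu\rangle+\log\mathbb E[e^Y\mathbf 1_{P'}(X)]$. Apply Cauchy–Schwarz, then (5) to $2v$, and use $\langle v,\mu-c\rangle\le\gamma|B^\top v|$.

(c) Let $\mu_{w'}$ be the mean of the distribution for $(P,w')$, and fix $x\in P$. For $0<s<1$ we have $x+(1-s)(P-x)\subseteq P$. A change of variables and Jensen's inequality give $1\ge(1-s)^de^{s\langle w',x-\mu_{w'}\rangle}$. Letting $s\to0$ yields
$$\langle w',x-\mu_{w'}\rangle\le d\qquad\text{for all }w'\text{ and all }x\in P.\tag{6}$$
By (4) and (6), $\|w\|_\Sigma\le4d$, which proves the first claim.

For $\|v\|_\Sigma\le1/2$, write $\mu'=\mu_{w+v}$ and decompose
$$\langle v,x-\mu\rangle=\langle w+v,x-\mu'\rangle+\langle w,\mu'-\mu\rangle+\langle v,\mu'-\mu\rangle+\langle w,\mu-x\rangle.$$
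The first two terms are at most $d$ each by (6). The third equals $\mathbb E[Ye^Y]/\mathbb Ee^Y$, which is $O(1)$ by (5). Maximizing over $v$ gives
$$\tfrac12\|x-\mu\|_{\Sigma^{-1}}\le O(d)+\langle w,\mu-x\rangle.$$
The second claim follows because $|B^{-1}(x-c)|\le\|x-\mu\|_{\Sigma^{-1}}+\gamma$ and $|\langle w,\mu-c\rangle|\lesssim d$. ∎

*Proof of Lemma 1.* Let $\chi=1/(16d\sqrt T)$ and $Z=1+\sum_jW_j$. Each update multiplies $Z$ by $1+\chi\langle b_k,\hat a_k\rangle$. Therefore
$$\chi\sum_{k\in I}\langle b_k,\hat a_k\rangle\ge\log Z_{\rm end}-2de^{-L}.$$
We have $|\hat a_k(j)|\le8d$, and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. Hence for every $j$,
$$\log Z_{\rm end}\ge\Big(\chi\sum_{k\in I}\hat a_k(j)-L-\tfrac14\Big)_+.$$
Divide by $\chi$ and use $2de^{-L}/\chi\le1/K$. ∎

**The good event.** If a call to $\mathsf{Match}$ is interrupted, imagine completing it with fresh trajectories. The adversary affects only where the call is interrupted, so Lemma 2 applies to the completed call. Given the past and $\theta_k$, the mean of $\hat a_k(j)$ is $a_k(j)=\langle\theta_k,x_j-\bar x\rangle$. Let $\mathcal E$ be the event that all of the following hold.

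- (E1) The conclusions of Lemma 2 hold for every call made while $P$ is valid.
- (E2) For every interval $I$ and every $j$, $|\sum_{k\in I}(\hat a_k(j)-a_k(j))|\lesssim d\sqrt{L|I|}$.
- (E3) $\sum_{k\le K}(\hat y_k-\langle\theta_k,\phi_{\pi_k}\rangle)\lesssim d\sqrt{LK}$.
- (E4) Among any $m$ consecutive episodes, at least one is in learn mode.

There are at most $K$ calls, so (E1) fails with probability at most $\delta/2$. Events (E2) and (E3) follow from Azuma's inequality and a union bound. Event (E4) fails with probability at most $K(1-p)^m\le Ke^{-L}$. Thus $\Pr(\mathcal E)\ge1-\delta$.

From now on we work on $\mathcal E$. By induction, $P$ is always valid. Each request is pending for at most $m$ episodes, so $\mathsf{Match}$ finishes in every full stage.

Consider a stage with parameter $n$, and let $\varepsilon=r/n$. Its arms satisfy $\|x_j-z_j\|_{M_n^{-1}}\lesssim\gamma$. In the first stage of a phase, this holds because $|x_j-z_j|\le3$ and $1/\varepsilon\lesssim\gamma^3$. In later stages, it follows from Lemma 2 and $M_{n}\succeq M_{n'}/4$ for $n\le2n'$. So for every interval $I$ within the stage,
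$$|\langle\Delta_I,x_j-z_j\rangle|+|\langle\Delta_I,\bar x-c\rangle|\lesssim\gamma\big(|B^\top\Delta_I|+\varepsilon|I|\big).\tag{7}$$

Also $\max_j\langle\Delta_I,z_j-c\rangle\ge|B^\top\Delta_I|/(8\sqrt d)$ and $\gamma\sqrt d\le L^{-3}$. Combining these with (7), (E2) and Lemma 1, a copy of $\mathsf{Bet}(T)$ that runs on $I$ satisfies
$$\sum_{k\in I}\langle b_k,\hat a_k\rangle+\frac1K\ge\Big(\frac{|B^\top\Delta_I|}{16\sqrt d}-O\big(\gamma\varepsilon|I|+dL\sqrt T\big)\Big)_+.\tag{8}$$

The next lemma shows that, after hedging, the cost of a request scales with $\sqrt p$.

**Lemma 5.** *Let $I$ be the interval during which a policy with feature visitation $\psi$ is pending. Then*
$$\tfrac14\sum_{k\in I}\langle f_k,\hat a_k\rangle+p\langle\Delta_I,\psi-\bar x\rangle\ \ge\ -O\Big(\frac1K+\gamma\varepsilon|I|+d^{3/2}L^2\sqrt p\,g(\psi)\Big).$$

*Proof.* Let $V=\sum_{k\in I}\langle f_k,\hat a_k\rangle+1/K$ and $S=p|\langle\Delta_I,\psi-\bar x\rangle|$. We have $|I|\le m$, and $V\ge0$ by (8). It suffices to bound $S-V/4$.

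Suppose first that $p\sqrt d\,g(\psi)>1/L$. Then
$$S\le2pm=2L\le2L^2p\sqrt d\,g(\psi),$$
which is enough.

Suppose now that $p\sqrt d\,g(\psi)\le1/L$. Lemma 4(c) and (7) give $S\lesssim p\,g(\psi)|B^\top\Delta_I|+\gamma\varepsilon|I|$. By (8),
$$|B^\top\Delta_I|\lesssim\sqrt d\,\big(V+\gamma\varepsilon|I|+dL\sqrt m\big).$$
Since $p\sqrt m=\sqrt{pL}$, we obtain
$$S\lesssim V/L+\gamma\varepsilon|I|+d^{3/2}L^{3/2}\sqrt p\,g(\psi).$$
For large $A$, the contribution of the first term is at most $V/4$. ∎

Write $r_0=r/\sqrt d$.

**Lemma 6.** *At the end of a stage $I$, we have $|B^\top\Delta_I|\lesssim r$ and $|\hat G-B^\top\Delta_I|\lesssim\sqrt d\,\gamma r$. Moreover,*
$$\sum_{k\in I}\hat y_k\ge\langle\Delta_I,c\rangle+\frac{r_0}{128}\mathbf 1\{\text{alarm}\}-O(r_0/L^2).$$

*Proof.* We have $\varepsilon|I|\le r$, and $dL\sqrt K\le\gamma r$ by (2). Since $4(z_{(i,+)}-z_{(i,-)})=Be_i$, (7) and (E2) give
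$$|\hat G-B^\top\Delta_I|\lesssim\sqrt d\,\gamma\big(|B^\top\Delta_I|+r\big).$$
One episode changes $\hat G$ by at most $32d\le r$, so $|\hat G|\le2r$. The first two claims follow because $\sqrt d\,\gamma\le L^{-3}$. In particular, an alarm implies $|B^\top\Delta_I|\ge r/2$.

Now sum (3) over $I$. By (7), $\langle\Delta_I,\bar x\rangle\ge\langle\Delta_I,c\rangle-O(\gamma r)$. By (8), the slow bettor contributes at least $\frac{r_0}{128}\mathbf 1\{\text{alarm}\}-O(\gamma r)$.

For the fast bettor and the pending policies, sum Lemma 5 over all requests. By Lemma 2(3), (2) and (1), their total loss is at most a constant times
$$\gamma r+d^{3/2}L^2\cdot dL^{3/2}\sqrt{n_*/K}\cdot d^3L^3n_*=\gamma r+d^{11/2}L^{13/2}\Gamma.$$
Both terms are at most $r_0/L^2$, since $r=d^6L^9\Gamma$. ∎

*Proof of Lemma 3.* Fix $\pi$. Write $x=\phi_\pi$ and $v=w'-w=D/R-\beta w$.

In Step 4, the true reward sum of the stage is feasible. By Lemma 6, the minimizer is therefore within $O(\sqrt d\,\gamma r)$ of that sum in the norm $|B^\top\cdot|$. Summing over the at most $L$ stages of the phase $I$ gives
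$$|B^\top(D-\Delta_I)|\lesssim L\sqrt d\,\gamma r=\beta R/L,\qquad|B^\top D|\lesssim Lr,\tag{9}$$
$$\sum_{k\in I}\big(\langle\theta_k,x\rangle-\hat y_k\big)\le\langle\Delta_I,x-c\rangle-\frac{r_0}{128}\mathbf 1\{\text{alarm}\}+O(r_0/L).\tag{10}$$

By (9) and Lemma 4(c), $\langle\Delta_I-D,x-c\rangle\le\beta R\,g(x)$ for large $A$. The shrinkage of $w$ cancels this error:
$$\langle\Delta_I,x-c\rangle\le R\langle v,x-c\rangle+\beta R\big(\langle w,x-c\rangle+g(x)\big)=R\langle v,x-c\rangle+c_0d\beta R.\tag{11}$$
Here $d\beta R=r_0/L$.

Next, (9) and Lemma 4(c) give $|B^\top v|\lesssim Lr/R+\beta d\lesssim1/(\sqrt dL^2)$. Therefore $R(\gamma|B^\top v|+|B^\top v|^2)\lesssim r_0/L$. A cut passes through a target, so Lemma 4(a,b) yields
$$R\big(\Psi_\pi(P',w')-\Psi_\pi(P,w)\big)\le-R\langle v,x-c\rangle+O(r_0/L)-\frac R{20}\mathbf 1\{\text{cut}\}.\tag{12}$$

Combining (10)–(12), the left side of the lemma exceeds $R(\Psi_\pi(P,w)-\Psi_\pi(P',w'))$ by at most
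$$O(r_0/L)-\frac{r_0}{128}\mathbf 1\{\text{alarm or cut}\}.$$
Every phase except possibly the last ends in an alarm or a cut. For large $A$, the excess is nonpositive in those phases and at most $r$ in the last. ∎

*Proof of Theorem 1.* Initially, $\Psi_\pi$ is the log-volume of a ball of radius $2$. At the end, $P$ is valid and $|w|\le K$, so $\Psi_\pi$ is at least the log-volume of a ball of radius $1/K$, minus $1$. Summing Lemma 3 over phases and using (E3), we obtain, simultaneously for all $\pi$,
$$\sum_{k\le K}\langle\theta_k,\phi_\pi-\phi_{\pi_k}\rangle\le R\big(d\log(2K)+1\big)+r+O(d\sqrt{LK})\lesssim dLR=d^{15/2}L^{13}\Gamma.\qquad∎$$

## Appendix B. Analysis of the Matching Routine

This appendix proves Lemma 2.

**Preliminary bounds.** Since $\Gamma\le n\le K$, we have $nn_*/K\ge\rho(n_*)\ge1$. Thus $N\le2nn_*/K$, and also $N\le K$. There are at most $2d^2L^2$ runs, so at most $4d^2L^2nn_*/K\le n/m$ episodes are requested.

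By (1),
$$\frac1{\sqrt N}\le\frac{\rho(N)}N\le\frac\Gamma K\Big(\frac Kn\Big)^{1-\alpha}\le\frac\Gamma n=\gamma^3\varepsilon.\tag{13}$$
By Lemma 4(c) and $|w|\le K/R$,
$$\|\eta w\|_M\le\eta|B^\top w|+\eta\varepsilon|w|\lesssim\gamma.\tag{14}$$
Lemma 4(a) gives $u_l\in U_1$. Hence $\|q\|_M\le2$ and $|q|\le2/\varepsilon$.

**Two events.** Consider a run of length $t$ whose policies have feature visitations $\psi_1,\dots,\psi_t$. Its noise is $e=\frac1N\sum_{s\le t}(\phi(\tau_s)-\psi_s)$. By Azuma's inequality in each coordinate, $|e|\lesssim\sqrt{dL/N}$ except with probability $2dNe^{-L}$. By (13), this implies
$$\|e\|_{M^{-1}}\lesssim\gamma^2.\tag{15}$$

Call the run *accurate* if
$$\sum_{s\le t}\Big(\sup_\pi\langle q,\phi_\pi\rangle-\langle q,\psi_s\rangle\Big)\le4\gamma^3N.$$
The summands are nonnegative, so early stopping cannot increase the sum. By Assumption 1, (13) and Markov's inequality, each run is accurate with conditional probability at least $1/2$. So for a given target and index $l$, the probability of making $L$ inaccurate runs is at most $2^{-L}$.

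By a union bound, with probability at least $1-\delta/(2K)$, (15) holds for every run and every group of $L$ failed runs contains an accurate one. We assume both.

**Part 1: cuts are valid.** If a cut is returned, some accurate run failed. Then $q\ne0$, and
$$\frac tN\Big(\sup_\pi\langle q,\phi_\pi\rangle-\langle q,z\rangle\Big)\le\langle q,v-e\rangle+4\gamma^3\le-\gamma+O(\gamma^2)\le-\gamma/2.$$
Since $t\le N$, every policy satisfies $\langle q,\phi_\pi\rangle\le\langle q,z\rangle-\gamma/2$. Moving $\phi_\pi$ by $1/K$ changes the left side by at most $|q|/K\le2/r\le\gamma/2$.

**Part 3: the total gap is small.** For every run,
$$\langle\eta w,v\rangle=\frac\eta N\sum_{s\le t}\big(g(z)-g(\psi_s)\big)+\langle\eta w,e\rangle.\tag{16}$$
By Lemma 4(c), $g>0$ on $P$ and $\eta g(z)\lesssim\eta d\le\gamma$. Together with (14) and (15), this gives
$$\langle\eta w,v\rangle\le O(\gamma).\tag{17}$$

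By (13) and (14), one episode changes the stopping statistic by at most $3\eta|w|\lesssim\gamma/\varepsilon\le\gamma N$. The stopping rule therefore ensures $\langle\eta w,v\rangle\ge-O(L\gamma)$. Substituting into (16),
$$\sum_{s\le t}g(\psi_s)\lesssim\frac{L\gamma N}\eta=\frac{dLNK}n\lesssim dLn_*.$$
Summing over the at most $2d^2L^2$ runs proves the claim.

**Part 2: the arms are accurate.** Fix a target for which all $dL$ iterations produce a passing run. By the passing condition and (17),
$$\langle u_l,v_l\rangle\ge-O(\gamma)\quad\text{for all }l.\tag{18}$$

We first show that $\bar v=\sum_l\lambda_lv_l$ satisfies $\|\bar v\|_{M^{-1}}\lesssim\gamma$. This is immediate if some $v_l=0$. Otherwise, Lemma 4(a) gives $\mathrm{vol}(U_{dL+1})\le0.9^{dL}\mathrm{vol}(U_1)$.

Fix $u\in U_1$ and let $\zeta=2\cdot0.9^L$. The set $(1-\zeta)u+\zeta U_1\subseteq U_1$ has larger volume than $U_{dL+1}$. So it contains a point $u'$ that is removed in some iteration $l$, which means $\langle u',v_l\rangle>\langle u_l,v_l\rangle$. We have $\|u-u'\|_M\le2\zeta$ and $\|v_l\|_{M^{-1}}\le3/\varepsilon\le3K$. For large $A$ we also have $\zeta K\le\gamma$. Thus (18) gives $\langle u,v_l\rangle\ge-O(\gamma)$. By the minimax theorem,
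$$\|\bar v\|_{M^{-1}}=\max_{u\in U_1}\min_l\langle-u,v_l\rangle\lesssim\gamma.$$

It remains to account for runs that stopped early. Such a run has $\langle\eta w,v_l\rangle\le-L\gamma$. All other runs satisfy (17), and $|\langle\eta w,\bar v\rangle|\lesssim\gamma^2$. Hence the early runs have total $\lambda$-weight $O(1/L)$, and $Z=\sum_l\lambda_lt_l/N\ge1/2$.

Let $e_l$ be the noise of the $l$-th passing run. The feature visitation $x$ of the returned arm satisfies
$$x-z=\frac1Z\sum_l\lambda_l(v_l-e_l).$$
By (15), $\|x-z\|_{M^{-1}}\lesssim\gamma$. ∎

## Appendix C. Construction of the Hard Environments

This appendix proves Theorem 2. If $\Gamma>K$, decrease $C$ to $K^{1-\alpha}$, which makes $\Gamma=K$. We may therefore assume $1\le n_*\le K$. Set
$$\ell=\lceil n_*\rceil,\qquad\kappa=\frac{\rho(\ell)}{2\ell},\qquad Q=100K^2.$$
Then $\ell\le K$ and $\Gamma/(4K)\le\kappa\le1/2$. Also,
$$2\kappa\min\{N,\ell\}\le\rho(N)\quad\text{for all }N\ge1.\tag{19}$$

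An environment is specified by keys $\omega_2,\dots,\omega_{\ell+1}\in[Q]$ and signs $\sigma_1,\dots,\sigma_\ell\in\{\pm1\}$. The first key $\omega_1=1$ is known. An episode consists of one action from $\{+,-\}\cup([\ell+1]\times[Q])$, followed by an observed terminal state.

| Action | Terminal state | Feature |
|---|---|---|
| $\pm$ | $\pm$ | $(0,\pm1)$ |
| *link* $i$: $(i,\omega_i)$ for $i\le\ell$ | $(\sigma_i,\omega_{i+1})$ | $(0,\sigma_i)$ |
| *goal*: $(\ell+1,\omega_{\ell+1})$ | goal | $(\kappa,0)$ |
| any other | null | $(0,0)$ |

Each link reveals the key to the next, and the last link reveals the goal. The action $(1,2)$ is a known null action. Spelling actions in binary gives an equivalent MDP with two actions and horizon $O(\log K)$.

### C.1 Fixed Rewards

Let $u=(u_1,u_2)$. If $|u_2|\ge\kappa u_1$, then one of the actions $\pm$ is known to be optimal. Otherwise the goal is optimal. In that case, play the links in order and then play the goal. Each link has regret at most $\kappa u_1+|u_2|\le2\kappa$, so (19) proves Part 1.

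### C.2 Oblivious Adversaries

We use two published guarantees for three arms and rewards in $[-1,1]$.

- Exp3 has expected regret $O(\sqrt T)$ against each fixed arm, even for adaptively chosen rewards (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).
- Exp3.S has expected regret $O(\sqrt{T\log T})$ against each arm sequence with at most two switches, for oblivious rewards (Auer et al., 2002, Section 8).

All features lie in the convex hull of the features of $+$, $-$ and the goal. Run Exp3 on these three arms. Let $\mathcal G$ consist of the first $4\ell$ episodes in which Exp3 selects the goal, or of all such episodes if there are fewer. In the episodes of $\mathcal G$, report the reward $\kappa$ to Exp3 and act as described below. Afterwards the goal will be known and can be played.

The reported reward is at least the true reward of the goal. Hence
$$\mathbb E\,\mathrm{Reg}(T)\le O(\sqrt T)+\kappa\min\{4\ell,T\}-\mathbb E\sum_{k\in\mathcal G}y_k.$$
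The middle term is at most $2\rho(T)$ by (19). If $\ell\ge T$, play null throughout $\mathcal G$, and we are done.

Suppose $\ell<T$. The set $\mathcal G$ does not depend on what is played within it, so we may condition on it. List the second coordinates of $\theta_k$ for $k\in\mathcal G$, and pad the list with zeros to length $4\ell$. Split it into $2\ell$ consecutive pairs, with averages $\bar\xi_1,\dots,\bar\xi_{2\ell}$. Let $V=\max_I|\sum_{b\in I}\bar\xi_b|$, where $I$ ranges over intervals.

In each pair, a fair coin assigns one episode to each of two tasks.

- **Exploration.** Draw a single shift $s$ uniformly from $[\ell]$. Play link $i$ in pair $s+i$, and play null in all other pairs. The expected reward is $\frac1\ell\sum_{i}\sigma_i\sum_{s=1}^\ell\bar\xi_{s+i}\ge-V$.
- **Hedging.** Run Exp3.S on $\{+,-,\text{null}\}$. Compare it with the sequence that plays the correct sign on the maximizing interval and null elsewhere. The expected reward is at least $V-O(\sqrt{T\log T})$.

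Adding the two rewards gives $\mathbb E\sum_{k\in\mathcal G}y_k\ge-O(\sqrt{T\log T})$, which proves Part 2.

### C.3 Adaptive Adversaries

Draw the keys and signs independently and uniformly. We bound the expected regret against the goal action, averaged over this draw.

**Removing lucky guesses.** Consider the *locked* game, in which an action that uses a key not yet revealed leads to the null state. In this game, unrevealed keys are independent of the learner's observations. The learner therefore submits one with probability at most $K/Q$. The locked and original games agree until this happens, so their expected regrets differ by at most $2K^2/Q=1/50$. We analyze the locked game.

**The adversary.** The *frontier* is the first link that has not yet been played. Let $J=\lceil2\sqrt{K/\ell}\rceil$, so that $J\le3\sqrt{K/\ell}$. Each link has a counter that starts at $0$. An episode is *live* if there is a frontier and its counter $S$ satisfies $|S|<J$.

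The adversary plays $\theta_k=(1,\xi_k)/2$ with $\xi_k\in\{\pm1\}$. In a live episode whose frontier has sign $\sigma$, it draws $\xi_k$ according to
$$\Pr(\xi_k=x\mid\sigma,\text{past})=\frac{J-\sigma(S+x)}{2(J-\sigma S)},\qquad x\in\{\pm1\},$$
and adds $\xi_k$ to that counter. In every other episode, $\xi_k$ is an independent fair sign.

**The learner's posterior.** We claim that, given the learner's observations and randomness, the sign of the frontier has distribution
$$\Pr(\sigma)=\frac{J-\sigma S}{2J}.$$
This holds when a link becomes the frontier, because its sign has not yet been used. If it holds before a live episode, then the conditional joint distribution is
$$\Pr(\sigma,\ \xi_k=x)=\frac{J-\sigma(S+x)}{4J}.\tag{20}$$
Unless the frontier is played, the terminal state is determined by what the learner already knows. So (20) proves the claim for the next episode. An episode that is not live, and in which the frontier is not played, reveals nothing about $\sigma$.

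By (20), in a live episode the learner's conditional expectations are
$$\mathbb E[\xi_k]=0,\qquad\mathbb E[\sigma\xi_k]=-1/J.$$
Thus playing the frontier in a live episode earns $-1/(2J)$ in expectation. The goal earns $\kappa/2$. Every other choice earns $0$ in expectation.

**Waiting is slow.** Let $F$ be the number of distinct links played, and let $F_0$ count those first played in an episode that is not live. The counter of each such link has reached $\pm J$. Since $\xi_k$ is a fair sign from the learner's point of view, each live episode increases the expected sum of squared counters by $1$. Therefore $J^2\,\mathbb EF_0\le K$, which gives $\mathbb EF_0\le\ell/4$.

**Conclusion.** Let $q=\Pr(F=\ell)$. The goal can be reached only if $F=\ell$. So the expected regret in the locked game is at least
$$\frac{\kappa K}2(1-q)+\frac{\mathbb E[F-F_0]}{2J}\ \ge\ \frac{\kappa K}2(1-q)+\frac{\ell\,(q-1/4)_+}{2J}.$$
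If $q\le1/2$, this is at least $\kappa K/4\ge\Gamma/16$. If $q>1/2$, it is at least
$$\frac{\ell}{8J}\ge\frac{\ell^{3/2}}{24\sqrt K}\ge\frac\Gamma{24}.$$
Since $\Gamma\ge1$, the expected regret in the original game is at least $\Gamma/24-1/50\ge\Gamma/50$. Some choice of keys and signs attains at least this average, which proves Part 3. ∎
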